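# How Long Can a Non-redundant Trace Be? Factorial Bounds for Planning and Domain Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain learner can infer preconditions from a fully observed trace if it assumes that the trace is perfectly justified, meaning that no set of its actions can be left out. We ask how long a trace over $m$ distinct actions can be before this assumption fails in every STRIPS domain. The familiar counter constructions reach a length of about $2^m$.

We show that the answer is factorial. It lies between $(m-c)!$ and $2(m-1)!$ for an absolute constant $c$, and the lower bound is attained by optimal plans over $O(m^2)$ variables. With $n\ge m$ variables, the answer is $\Theta(\min\{m,n/m\})^m$. The same construction determines the cost of domain learning under perfect justification and of plan existence. Both can be decided in time $m!$ times a polynomial. Under the Strong Exponential Time Hypothesis, $m!$ cannot be replaced by $(m!)^{1-\varepsilon}$ for either problem.

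## Introduction

A planning *domain* describes when each action can be applied and what it changes. *Domain learning* tries to recover such a description from *traces*, i.e. from recorded executions. That a trace was executable never proves that an action has a precondition. Bachor and Behnke (2024) therefore assume that the trace is also non-redundant. They show that it is coNP-complete to decide whether some domain explains a fully observed trace and makes it *perfectly justified*. Bachor, Dekker, and Behnke (2025) study the same assumption when states are not observed.

This assumption limits how much a learner can ever be shown, because an agent with finitely many actions must eventually do something redundant. In this work, we ask when that happens, as a function of the number $m$ of distinct actions. The number of state variables may be unlimited. A binary counter spends one action per bit and runs for about $2^m$ steps. One might expect that $m$ actions with unconditional effects cannot manage more than $O(m)$ bits.

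We show that they can manage $\log_2 m!-O(\log m)$ bits, by storing them in the order in which the actions were last executed. This determines the maximum length of a perfectly justified trace up to a polynomial factor (Theorem 1) and shows how it depends on the number of variables (Theorem 2). It also gives matching upper and conditional lower bounds for the time needed by domain learning and by planning (Theorems 3 and 4). We know of no earlier lower bound, on length or on time, that grows faster than $2^{O(m)}$.

## Problem Definition

We work with grounded STRIPS (Fikes and Nilsson 1971) in the formulation of Bachor and Behnke (2024). There are no negative preconditions and no conditional effects.

**Definition 1.** *A domain $\delta$ consists of finite sets of actions and variables and, for each action $\mathtt a$, sets of variables $\mathrm{pre}(\mathtt a)$, $\mathrm{del}(\mathtt a)$, and $\mathrm{add}(\mathtt a)$ with $(\mathrm{pre}(\mathtt a)\cup\mathrm{del}(\mathtt a))\cap\mathrm{add}(\mathtt a)=\emptyset$. A state is a set of variables, which are said to be true. The action $\mathtt a$ is applicable in the state $\nu$ if $\mathrm{pre}(\mathtt a)\subseteq\nu$, and it then leads to $(\nu\setminus\mathrm{del}(\mathtt a))\cup\mathrm{add}(\mathtt a)$.*

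### Planning and Plan Justification

Execution always starts in the empty state. Initial states and goals are expressed by actions.

**Definition 2.** *A plan is a sequence of actions. It is valid if its actions can be applied in turn, starting from $\emptyset$. A plan for $\mathtt g$ is a valid plan whose last action is $\mathtt g$. Plan existence is the problem of deciding, given $\delta$ and $\mathtt g$, whether there is a plan for $\mathtt g$.*

Plan existence is PSPACE-complete (Bylander 1994). The next notion is due to Fink and Yang (1992).

**Definition 3.** *A plan for $\mathtt g$ is perfectly justified if none of its proper subsequences is a plan for $\mathtt g$.*

Subsequences need not be contiguous. Every shortest plan for $\mathtt g$ is perfectly justified.

### Domain Learning

**Definition 4.** *A trace $\tau$ is a plan together with a state for each of its positions. We write $\Delta(\tau)$ for the set of domains in which the plan is valid and each action leads to the recorded state. The trace is justifiable if its plan is perfectly justified in some $\delta\in\Delta(\tau)$.*

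The domain learning problem we consider is to decide whether a given trace is justifiable. We use one result about it (Bachor and Behnke 2024, Lemma 6 and the preceding discussion).

**Lemma 1.** *One can decide in polynomial time whether $\Delta(\tau)\neq\emptyset$. If so, one can construct in polynomial time a domain $\min\Delta(\tau)\in\Delta(\tau)$, using only the actions and variables that occur in $\tau$, such that $\tau$ is justifiable if and only if its plan is perfectly justified in $\min\Delta(\tau)$.* □

### Maximum Length

**Definition 5.** *$L(m,n)$ is the maximum length of a justifiable trace with at most $m$ distinct actions and at most $n$ variables. We let $L(m):=\sup_n L(m,n)$.*

*$D(m,n)$ is the maximum length of a shortest plan for $\mathtt g$, over all domains with at most $m$ actions and $n$ variables and all $\mathtt g$ for which a plan exists.*

We have $D(m,n)\le L(m,n)$. Note that $L(m)$ is also the maximum length of a bare action sequence over $m$ actions that is perfectly justified in some domain. Our bounds on $L(m)$ thus apply to the unobserved setting as well.

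**Remark.** *No such maximum exists for well-justification, which only forbids removing a single action. Let $\mathtt i$ add $x$, let $\mathtt a$ consume $x$ and add $y$, let $\mathtt b$ consume $y$ and add $x$, and let $\mathtt g$ require $x$. Then all plans $(\mathtt i,\mathtt a,\mathtt b,\dots,\mathtt a,\mathtt b,\mathtt g)$ are well-justified.*

Plan length is usually bounded through the variables. Rintanen and Gretton (2013) and Abdulaziz and Berger (2021) compute bounds for given instances. Edelkamp et al. (2026) study the longest shortest plans when actions have one precondition and one effect. The standard examples of long plans are binary and Gray-code counters (Bäckström and Jonsson 2012, Constructions 5 and 6), which use at least one action per bit.

## Preliminary Results

The main theorems rest on four tools. First, we count the states that $m$ actions can reach. Second, we introduce sweep systems, which describe domains whose plans proceed in rounds. Third, we use them to store a permutation reliably with a constant number of auxiliary actions. Fourth, we turn a planning problem into a trace while adding only logarithmically many actions.

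### Counting States

The *recency order* of a plan is obtained by keeping only the last occurrence of each action. For example, that of $(\mathtt a,\mathtt b,\mathtt c,\mathtt a)$ is $(\mathtt b,\mathtt c,\mathtt a)$.

**Lemma 2.** *Let $\delta$ have $m$ actions and $n$ variables.*

*(i) Valid plans with the same recency order lead to the same state.*

*(ii) At most $S(m,n):=\min\{e\cdot m!,\binom{n+m}{m}\}$ states are reachable.*

*Proof.* For a valid plan $u$, let $\mathrm{last}_u(x)$ be the last action of $u$ that adds or deletes $x$, or $\bot$ if there is none. The function $\mathrm{last}_u$ determines the resulting state and depends only on the recency order. This proves (i). There are $\sum_{j=0}^m m!/(m-j)!\le e\cdot m!$ recency orders.

For the second bound, let $c_u(\mathtt a)$ be the number of variables $x$ with $\mathrm{last}_u(x)=\mathtt a$. The vector $c_u$ has $m$ nonnegative entries with sum at most $n$, so it takes at most $\binom{n+m}{m}$ values. We show that $c_u=c_v$ implies $\mathrm{last}_u=\mathrm{last}_v$.

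Let $t(\mathtt a)\ge1$ be the position of the last occurrence of $\mathtt a$ in $u$. Let $t(\mathtt a)=-1$ if there is none, and let $t(\bot)=0$. Since $\mathrm{last}_v(x)$ is $\bot$ or an action that affects $x$, we have
$$t(\mathrm{last}_v(x))\le t(\mathrm{last}_u(x)),$$
with equality only if $\mathrm{last}_v(x)=\mathrm{last}_u(x)$. If $c_u=c_v$, both sides have the same sum over all $x$. Hence equality holds for every $x$. □

Both arguments have familiar counterparts. Recency orders are the move-to-front lists that form the free left regular band (Brown 2000). The second argument says that a vertex of a Minkowski sum of simplices decomposes uniquely into vertices of the summands (cf. Postnikov 2009).

### Sweep Systems

A *round* over a nonempty alphabet $\Sigma$ is a word that contains every letter exactly once.

**Definition 6.** *A sweep system consists of*

- *an alphabet $\Sigma$ and an initial round $\rho_0$,*
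- *guards $E_1,\dots,E_h$, which are sets of ordered pairs of distinct letters,*
- *a coloring $\chi:(\Sigma\cup\{\vdash\})\times\Sigma\to C$, and*
- *a nondeterministic finite automaton with state set $Q$, initial state $q_0$, and accepting state $q_f$, each of whose transitions reads a color or a set $K\subseteq\{1,\dots,h\}$.*

*The view of a round $\rho=b_1b_2b_3\cdots$ is $\mathrm{view}(\rho):=\chi(\vdash,b_1)\,\chi(b_1,b_2)\,\chi(b_2,b_3)\cdots$. A run with $r$ rounds is a sequence $(K_1,\rho_1),\dots,(K_r,\rho_r)$ such that*

*(R1) if $j\in K_t$, $(a,b)\in E_j$, and $a$ precedes $b$ in $\rho_{t-1}$, then $a$ precedes $b$ in $\rho_t$, and*

*(R2) the automaton accepts $K_1\,\mathrm{view}(\rho_1)\cdots K_r\,\mathrm{view}(\rho_r)$.*

We say that round $t$ *keeps* the guards $E_j$ with $j\in K_t$ and *drops* the others.

**Lemma 3.** *From a sweep system whose automaton has $\theta$ transitions, we can construct in polynomial time a domain with $|\Sigma|+\theta+2$ actions and $|Q|+2+(|C|+2)|\Sigma|+\sum_j|E_j|$ variables such that*

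*(i) a run with $r$ rounds yields a plan for $\mathtt g$ of length $r(2|\Sigma|+1)+2$, and*

*(ii) a plan for $\mathtt g$ of length $\ell$ yields a run with fewer than $\ell$ rounds.*

*Proof.* The actions are $\mathtt i$, $\mathtt g$, the letters, and the transitions. The variables are

- the automaton states and two flags $\mathit{ctl}$ and $\mathit{dat}$,
- $\mathit{todo}_b$, $\mathit{done}_b$, and $z_{\gamma,b}$ for $b\in\Sigma$ and $\gamma\in C$, and
- $x^j_{a,b}$ for $(a,b)\in E_j$.

In the following table, setting a variable takes priority over clearing it. Formally, $\mathrm{pre}$ contains the required variables, $\mathrm{del}$ those that are cleared but not set, and $\mathrm{add}$ those that are set but not required. This complies with Definition 1.

| Action | Requires | Sets | Clears |
|---|---|---|---|
| $\mathtt i$ | nothing | $q_0$, $\mathit{ctl}$, all $\mathit{done}_b$, all $x^j_{a,b}$ with $b$ before $a$ in $\rho_0$ | everything |
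| $(q,K,q')$ | $q$, $\mathit{ctl}$, all $\mathit{done}_b$ | $q'$, all $\mathit{todo}_b$, all $x^j_{a,b}$ with $j\notin K$, all $z_{\chi(\vdash,b),b}$ | $q$, all $\mathit{done}_b$, all $z$-variables |
| $(q,\gamma,q')$ | $q$, $\mathit{ctl}$ | $q'$, $\mathit{dat}$, all $z_{\gamma',b}$ with $\gamma'\ne\gamma$ | $q$, $\mathit{ctl}$ |
| letter $b$ | $\mathit{dat}$, $\mathit{todo}_b$, all $z_{\gamma,b}$, all $x^j_{a,b}$ | $\mathit{ctl}$, $\mathit{done}_b$, all $x^j_{b,a}$, all $z_{\chi(b,a),a}$ | $\mathit{dat}$, $\mathit{todo}_b$, all $x^j_{a,b}$, all $z$-variables |
| $\mathtt g$ | $q_f$, $\mathit{ctl}$, all $\mathit{done}_b$ | nothing | nothing |

Only $\mathtt i$ is applicable in $\emptyset$, and it overwrites the whole state. Every plan for $\mathtt g$ can therefore be shortened to one in which $\mathtt i$ occurs only first and $\mathtt g$ only last.

The flags and the $\mathit{todo}$ and $\mathit{done}$ variables force the remainder of such a plan to be a sequence of segments. Each segment starts with a transition that reads a set $K_t$. It continues with $|\Sigma|$ pairs, each consisting of a transition that reads a color followed by a letter. These letters form a round $\rho_t$. The variables in $Q$ force the transitions to form an accepting path. For plans of this shape, only the $z$- and $x$-preconditions remain to be examined.

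Let $b$ follow a transition that reads $\gamma$. Let $a$ be the previous letter of the segment, or $\vdash$ if there is none. All $z_{\gamma',b}$ with $\gamma'\ne\gamma$ have just been set, and $z_{\gamma,b}$ is true exactly if $\chi(a,b)=\gamma$. So the $z$-preconditions hold if and only if the colors read in segment $t$ spell $\mathrm{view}(\rho_t)$.

Just before segment $t$, the variable $x^j_{a,b}$ is true exactly if $b$ precedes $a$ in $\rho_{t-1}$. When $b$ is executed in segment $t$, it is thus true exactly if $j\notin K_t$, or $b$ precedes $a$ in $\rho_{t-1}$, or $a$ precedes $b$ in $\rho_t$. So the $x$-preconditions hold if and only if (R1) does. Both claims follow. □

### Storing a Permutation

Guards can freeze the order of a round. The difficulty is to change it in a controlled way. An action for releasing each individual pair of letters would cost quadratically many actions. With constantly many guards, we have to release many pairs at once.

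Our solution is to release them in one direction only. For a permutation $\sigma$ of $[k]:=\{0,\dots,k-1\}$, written as the sequence $\sigma(0),\dots,\sigma(k-1)$, let
$$\mathrm{Inv}(\sigma):=\{(u,v)\mid u<v\text{ and }v\text{ precedes }u\text{ in }\sigma\}.$$
This set determines $\sigma$. If we keep only the guard $\{(u,v)\mid u<v\}$, inversions can disappear but cannot appear. For example, the round $201$ can be followed by $201$, $021$, or $012$. Errors cannot cancel, so counting inversions detects them. A similar use of a conserved quantity is known from lossy counter machines (Schnoebelen 2010).

To count inversions, we must be able to read the permutation. We therefore use two permutations, each of which serves as a ruler for the other.

**Definition 7.** *Let $k\ge2$. A memory content is a triple $(\sigma_1,\sigma_2,f)$ of two permutations of $[k]$ and a nondecreasing function $f:[k]\to\{0,\dots,k\}$.*

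*A permutation machine is a nondeterministic Turing machine that receives $k$ in binary and uses space $O(\log k)$. It has a read-only table $R\subseteq[k]^2$ and a memory with initial content $(\mathrm{id},\mathrm{id},0)$. It accesses them through the following instructions.*

*(M1) Read $f(i)$.*

*(M2) Increase or decrease $f(i)$ by one, provided that the result is a memory content.*

*(M3) Read $\sigma_s(i)$, where $s\in\{1,2\}$.*

*(M4) Test whether $(u,v)\in R$.*

*(M5) Exchange $\sigma_s(i)$ and $\sigma_s(i+1)$.*

*As a side effect, (M3)–(M5) reset $f$ to the zero function.*

There are $k!\,k!\binom{2k}{k}=(2k)!$ memory contents.

**Lemma 4.** *For every permutation machine $M$ there is a constant $c$ with the following property. Given $k$ and $R$, we can construct in time polynomial in $k$ a domain with at most $2k+c$ actions and $ck^2$ variables such that*

*(i) an accepting computation with $t$ steps yields a plan for $\mathtt g$ of length at most $(t+1)k^c$, and*

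*(ii) a plan for $\mathtt g$ of length $\ell$ yields an accepting computation that visits at most $\ell$ distinct memory contents.*

*Proof.* We construct a sweep system and apply Lemma 3.

**Encoding.** For $s\in\{1,2\}$, let $G_s:=\{s\}\times[k]$. Let $P_s$ be a set of further letters, called *counters*, whose number depends only on $M$. Let $\Sigma:=G_1\cup G_2\cup P_1\cup P_2$. A round encodes the following data.

- $\sigma_s$ is the order of the letters of $G_s$.
- $f(i)$ is the number of letters of $G_2$ before the letter $(1,\sigma_1(i))$.
- The value of $p\in P_s$, also written $p$, is the number of letters of $G_s$ before $p$.

Every memory content, with any counter values in $\{0,\dots,k\}$, is encoded by some round. Let $\rho_0$ encode $(\mathrm{id},\mathrm{id},0)$ with all counters zero.

If $p\in P_s$ has a value below $k$, its *target* is the first letter of $G_s$ after it. This is the letter $(s,\sigma_s(p))$.

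**Guards and colors.** Write $E^{-1}$ for $E$ with all pairs reversed. The guards are $U_s$, $U_s^{-1}$, $X$, $X^{-1}$, and $E_p$ for $p\in P_s$, where
$$U_s:=\{((s,u),(s,v))\mid u<v\},\qquad X:=G_1\times G_2,\qquad E_p:=(\{p\}\times G_s)\cup(G_s\times\{p\}).$$

Keeping $U_s$ means that $\mathrm{Inv}(\sigma_s)$ gains no element, and keeping $U_s^{-1}$ means that it loses none. When both permutations are unchanged, keeping $X$ means that no $f(i)$ increases, and keeping $X^{-1}$ means that none decreases. When $\sigma_s$ is unchanged, keeping $E_p$ means that $p$ retains its value.

The color $\chi(a,b)$ tells whether $b$ is in $G_1$, is in $G_2$, or is a counter, and in the last case which one. If $a=(1,u)$ and $b=(2,v)$, it also tells whether $u<v$ and whether $(u,v)\in R$.

**Primitive operations.** Each of the following operations takes one round, which keeps all guards not mentioned. An item is *spoiled* if it may have any legal value afterwards. Items that are neither modified nor spoiled are unchanged.

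1. *Assign $p:=p'+d$*, for distinct $p,p'\in P_s$ and $d\in\{-1,0,1\}$. Drop $E_p$. Check that exactly $|d|$ letters of $G_s$ lie between $p'$ and $p$ and, if $d\ne0$, that the two counters are in the appropriate order.

2. *Test $p=0$ or $p=k$*, for $p\in P_s$. Observe whether a letter of $G_s$ occurs before or after $p$, respectively.

3. *Test $p'<f(p)$*, for $p\in P_1$ and $p'\in P_2$ with values below $k$. Observe whether the target of $p'$ precedes the target of $p$.

4. *Test $\sigma_1(p)<\sigma_2(p')$ or $(\sigma_1(p),\sigma_2(p'))\in R$*, for $p$ and $p'$ as in 3. Drop $X$ and $X^{-1}$. Check that the target of $p$ is immediately followed by the target of $p'$, and take the answer from the color of this pair. This spoils $f$.

5. *Raise or lower $f$.* Drop $X$ or $X^{-1}$, respectively. This replaces $f$ by any legal $f'\ge f$ or $f'\le f$, compared pointwise.

6. *Raise or lower $\sigma_s$.* Drop $U_s$ or $U_s^{-1}$, respectively. Also drop $X$, $X^{-1}$, and all $E_p$ with $p\in P_s$. This replaces $\sigma_s$ by any permutation whose inversions form a superset or subset, respectively, of $\mathrm{Inv}(\sigma_s)$. It spoils $f$ and the counters in $P_s$.

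By the meaning of the guards, every round that satisfies (R1) and passes the check has one of the stated outcomes.

Conversely, every stated outcome can be obtained from every previous round, with some values of the spoiled items. Except in operation 4, any round that encodes the outcome will do. For operation 4, let $a$ and $b$ be the two targets. Write the restrictions of the previous round to $G_1\cup P_1$ and $G_2\cup P_2$ as $\alpha a\alpha'$ and $\beta b\beta'$. Then $\alpha\beta ab\alpha'\beta'$ is a suitable round.

Each check and observation is a regular property of the view that does not depend on $k$ or $R$. Any fixed nondeterministic flowchart of primitive operations therefore defines a sweep system whose automaton does not depend on $k$ or $R$. It remains to give such a flowchart for $M$.

**Work tape.** Using a spare counter, operations 1 and 2 provide increments, decrements, and tests for $0$ and $k$. A constant number of counters, read as digits in base $k+1$, act as one counter with any desired polynomial range. A constant number of such counters simulate $O(\log k)$ tape cells by the standard doubling and halving method (Fischer, Meyer, and Rosenberg 1968). This takes $k^{O(1)}$ operations per step. The number $k$ is obtained by counting up to it.

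We may thus describe the flowchart as a logarithmic-space algorithm. A value can be moved between $P_1$ and $P_2$ by counting one counter down and another up. Before raising or lowering $\sigma_s$, we move the whole work tape to $P_{3-s}$. Afterwards, we count the spoiled counters down to zero. The work tape is therefore never lost.

**Instructions.** To *block* means to enter a dead end of the flowchart.

(M1): Count the $j\in[k]$ with $j<f(i)$, using operation 3.

(M2): To increase $f(i)$, record $f(i)$ and $\sum_jf(j)$, and raise $f$. Block unless both recorded quantities have grown by exactly one. As no entry can have decreased, precisely the desired function passes. Decreasing is symmetric.

(M3): There are $k-1-\sigma_1(i)$ indices $j$ with $\sigma_1(i)<\sigma_2(j)$, and there are $\sigma_2(i)$ indices $j$ with $\sigma_1(j)<\sigma_2(i)$. Count them using operation 4.

(M4): Use (M3) to find $i$ and $j$ with $\sigma_1(i)=u$ and $\sigma_2(j)=v$. Then apply operation 4.

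(M5): Use (M3) to record $u=\sigma_s(i)$, $v=\sigma_s(i+1)$, and $I=|\mathrm{Inv}(\sigma_s)|$. If $u<v$, raise $\sigma_s$. Block unless there are now $I+1$ inversions and $v$ precedes $u$. A permutation passes exactly if its inversion set is $\mathrm{Inv}(\sigma_s)\cup\{(u,v)\}$, i.e. exactly if it results from the desired exchange. The case $u>v$ is symmetric.

At the end of (M3)–(M5), lower $f$ and block unless $f(k-1)=0$.

Each subroutine takes $k^{O(1)}$ rounds. Whatever values the spoiled items take, it can be completed without blocking, and every completion has exactly the effect of the instruction.

An accepting computation with $t$ steps hence yields a run with $(t+1)k^{O(1)}$ rounds. A run with $r$ rounds yields an accepting computation whose memory contents are all encoded among $\rho_0,\dots,\rho_r$. Finally, $|\Sigma|=2k+O(1)$, and the numbers of guards, colors, automaton states, and transitions are constant. The claims follow from Lemma 3. □

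### Encoding a Planning Problem in a Trace

Bachor and Behnke (2024, Lemma 7) encode a domain in a trace using two new actions for each original action. Tripling $m$ would be too costly here, so we give an encoding with logarithmic overhead. The role of the action $\mathtt r$, whose presence makes all other actions necessary, is taken from their coNP-hardness proof, which builds on Fink and Yang (1992).

**Lemma 5.** *Given a domain $\delta$ with $m$ actions, an action $\mathtt g$, and $T\ge1$ in unary, we can construct in polynomial time a trace $\tau$ with $m+O(\log(m+T))$ distinct actions such that*

*(i) if there is no plan for $\mathtt g$, then $\tau$ is justifiable, and*

*(ii) if there is a plan for $\mathtt g$ of length at most $T$, then $\tau$ is not justifiable.*

*Proof.* Let $A$ be the set of actions of $\delta$. Introduce a variable $\mathit{won}$, added by $\mathtt g$, and an action $\mathtt g^*$ that requires it. Then replace each variable by one copy for each action that requires it. All copies are added and deleted together, and each action requires only its own copies. This preserves validity of plans.

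From now on, $\delta$, $\mathrm{pre}$, $\mathrm{del}$, and $\mathrm{add}$ refer to this normalized domain. Its set of variables $V$ is the disjoint union of the sets $\mathrm{pre}(\mathtt a)$ for $\mathtt a\in A\cup\{\mathtt g^*\}$.

**The domain $\hat\delta$.** We extend $\delta$ as follows. Give the actions in $A\cup\{\mathtt g^*\}$ distinct codes of $\beta:=\lceil\log_2(m+1)\rceil$ bits, and introduce these actions.

- $\mathtt{fill}$ adds all of $V$.
- $\mathtt{mask}_{j,d}$, for $j<\beta$ and $d\in\{0,1\}$, deletes $\mathrm{pre}(\mathtt a)$ for every $\mathtt a$ whose $j$-th bit is $d$.
- $\mathtt{wait}$ does not affect $V$.

Let $\mu_{\mathtt a}$ list the $\beta$ masks that disagree with the code of $\mathtt a$. After $\mathtt{fill}$ and $\mu_{\mathtt a}$, the true variables of $V$ are exactly $\mathrm{pre}(\mathtt a)$. We call these new actions and those in $A$ *ordinary*. Every ordinary action also adds a new variable $\mathit{tick}$.

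Let $\kappa$ be the least positive integer with
$$2^{\kappa-2}>(Tm+1)(\beta+3)+m\kappa,$$
and let $N:=2^\kappa-1$. Then $\kappa=O(\log(m+T))$. We introduce a variable $\mathit{init}$ and a binary counter with variables $\mathit{zero}_j$ and $\mathit{one}_j$ for $j<\kappa$. Let $F:=\{\mathit{init}\}\cup\{\mathit{one}_j\}_j$.

- $\mathtt i$ adds $F$.
- $\mathtt r$ deletes all $\mathit{one}_j$ and adds all $\mathit{zero}_j$.
- $\mathtt{inc}_j$ requires and deletes $\mathit{tick}$, $\mathit{zero}_j$, and $\mathit{one}_0,\dots,\mathit{one}_{j-1}$. It adds $\mathit{one}_j$ and $\mathit{zero}_0,\dots,\mathit{zero}_{j-1}$.

Finally, $\mathtt{fill}$ requires $\mathit{zero}_0$, and $\mathtt g^*$ additionally requires $F$.

**The trace.** We choose a sequence $w=(w_0,\dots,w_{N-1})$ of ordinary actions. It consists of the following disjoint blocks, each starting at an even position, with $\mathtt{wait}$ everywhere else.

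(W1) At the beginning, there are $T$ repetitions of a list containing the block $(\mathtt{fill},\mu_{\mathtt a},\mathtt a)$ for every $\mathtt a\in A$.

(W2) For every $\mathtt a\in A$ and $j<\kappa$, there is a block $(w_{t-1},w_t)=(\mathtt{fill},\mathtt a)$ such that bit $j$ of $t$ is $1$.

(W3) The last block is $(\mathtt{fill},\mu_{\mathtt g^*})$.

For (W1) and (W3), we reserve at most $(Tm+1)(\beta+3)$ positions at the two ends of $w$. For each $j$, at least $2^{\kappa-2}-1$ odd numbers $t<N$ have bit $j$ equal to $1$. By the choice of $\kappa$, the $m\kappa$ blocks of (W2) can be placed greedily.

Let $\iota_t$ be the increment that takes the counter from $t$ to $t+1$, and let
$$\pi:=(\mathtt i,\mathtt r,w_0,\iota_0,\dots,w_{N-1},\iota_{N-1},\mathtt g^*).$$
This plan is valid in $\hat\delta$. Indeed, $w_t$ is executed at counter value $t$, so every $\mathtt{fill}$ finds $\mathit{zero}_0$ true. The blocks provide all preconditions in $V$, and every increment follows an ordinary action. The state before $\mathtt g^*$ is exactly $F\cup\{\mathit{won}\}$. Let $\tau$ be the trace of $\pi$ in $\hat\delta$.

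**(i)** Assume that there is no plan for $\mathtt g$. Let $\pi'$ be a subsequence of $\pi$ that is a plan for $\mathtt g^*$ in $\hat\delta$. It starts with $\mathtt i$, because $\mathtt g^*$ requires $\mathit{init}$.

Suppose that $\pi'$ omits $\mathtt r$. Then no $\mathit{zero}_j$ ever becomes true, so $\mathtt{fill}$ does not occur. Hence no action of $\pi'$ outside $A$ adds a variable of $V$. Since preconditions are positive, the actions of $\pi'$ that lie in $A$ form a valid plan in $\delta$. This plan contains $\mathtt g$, because $\mathtt g^*$ requires $\mathit{won}$. That contradicts our assumption.

So $\pi'$ contains $\mathtt r$, which sets the counter to $0$. Since $\mathtt g^*$ requires the value $N$, the plan $\pi'$ contains $N$ increments. Each consumes $\mathit{tick}$, so $\pi'$ also contains $N$ ordinary actions. Thus $\pi'=\pi$, and $\pi$ is perfectly justified in $\hat\delta$.

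**(ii)** Let $u$ be a plan for $\mathtt g$ over $A$ of length at most $T$. Let $\delta'=(\mathrm{pre}',\mathrm{del}',\mathrm{add}')\in\Delta(\tau)$ be arbitrary. For every $\mathtt a\in A$, the trace implies the following.

- $\mathrm{pre}'(\mathtt a)\subseteq\mathrm{pre}(\mathtt a)\cup F$. In (W1), $\mathtt a$ is applied while $\mathit{tick}$ and all of $V\setminus\mathrm{pre}(\mathtt a)$ are false. In (W2), it is applied while any given $\mathit{zero}_j$ is false.
- $\mathrm{add}'(\mathtt a)\supseteq\mathrm{add}(\mathtt a)$. In (W1), all of $\mathrm{add}(\mathtt a)$ changes from false to true, since $\mathrm{add}(\mathtt a)\cap\mathrm{pre}(\mathtt a)=\emptyset$.
- $\mathrm{del}'(\mathtt a)\cap(V\cup F)\subseteq\mathrm{del}(\mathtt a)$. Every variable in $(V\setminus\mathrm{del}(\mathtt a))\cup F$ is true after some occurrence of $\mathtt a$ in (W2).

Moreover, $\mathtt i$ leads from $\emptyset$ to $F$ in $\delta'$, and $\mathrm{pre}'(\mathtt g^*)\subseteq F\cup\{\mathit{won}\}$.

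By induction, $\mathtt i$ followed by any prefix of $u$ is valid in $\delta'$. The resulting state contains $F$ and the state that this prefix reaches in $\delta$. So $(\mathtt i,u,\mathtt g^*)$ is valid in $\delta'$. It is a subsequence of $\pi$ by (W1), and a proper one because it omits $\mathtt r$. □

## The Length of Justified Traces

We can now answer the question in the title.

**Theorem 1.** *There is a positive integer $c$ such that, for all $m\ge c$,*
$$(m-c)!\;\le\;D(m,cm^2)\;\le\;L(m)\;\le\;2\,(m-1)!.$$
*The upper bound holds for all $m\ge1$.*

*Proof.* **Upper bound.** Let $\pi$ be perfectly justified and of length $\ell$. Consider its prefixes of lengths $0,\dots,\ell-1$. They lead to pairwise distinct states, since otherwise the part between two of them could be removed. By Lemma 2(i), their recency orders are distinct.

None of these prefixes contains the final action, since otherwise $\pi$ could stop earlier. Their sets of actions are nested, so at most $j!$ of them contain exactly $j$ distinct actions. Hence
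$$\ell\le\sum_{j=0}^{m-1}j!\le2(m-1)!.$$

**Lower bound.** We describe a deterministic permutation machine that visits all memory contents and then accepts. It goes through the pairs $(\sigma_1,\sigma_2)$ in lexicographic order. For each pair, it goes through all $f$ in lexicographic order, starting from $f=0$.

To advance $f$, find the largest $i$ with $f(i)<k$ and increase $f(i)$ by one. Then decrease $f(i+1),\dots,f(k-1)$, in this order, to the new value of $f(i)$. This uses only (M1) and (M2), and $f$ stays nondecreasing. If there is no such $i$, advance $\sigma_2$, which also resets $f$.

To advance a permutation $\sigma$, use the usual successor rule (Knuth 2011, Section 7.2.1.2). Find the largest $i$ with $\sigma(i)<\sigma(i+1)$ and the largest $j$ with $\sigma(j)>\sigma(i)$. Exchange these two entries and reverse the part after position $i$. This needs only $O(1)$ indices and a sequence of adjacent exchanges. If $\sigma_2$ has no successor, reverse it and advance $\sigma_1$. If $\sigma_1$ has none either, accept.

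Let $c_0$ be an integer constant for this machine as in Lemma 4. The resulting domain has a plan for $\mathtt g$, and every such plan has length at least $(2k)!$. Take $k:=\lfloor(m-c_0)/2\rfloor$ and $c:=c_0+4$. □

So $O(m^2)$ variables suffice to come within a polynomial factor of what any number of variables allows. To handle fewer variables, we nest small domains.

**Lemma 6.** $D(m+m',\,n+n'+1)\ge D(m,n)\cdot D(m',n')$.

*Proof.* Let $(\delta,\mathtt g)$ and $(\delta',\mathtt g')$ attain the two maxima, with disjoint actions and variables. Take their union and add a variable $y$. Every action of $\delta$ additionally requires and deletes $y$. The effects of $\mathtt g'$ are replaced by deleting all variables of $\delta'$ and adding $y$.

A plan for $\mathtt g$ exists: take one in $\delta$ and insert a shortest plan for $\mathtt g'$ before each of its actions.

Every plan for $\mathtt g$ contains at least $D(m,n)$ actions of $\delta$, and hence at least as many occurrences of $\mathtt g'$. The variables of $\delta'$ are false initially and after each such occurrence. Each occurrence therefore concludes a separate plan for $\mathtt g'$ in $\delta'$, which has at least $D(m',n')$ actions. □

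**Theorem 2.** *There is a constant $\alpha>0$ such that, for all $n\ge m\ge1$ and $\lambda:=\min\{m,n/m\}$,*
$$(\alpha\lambda)^m\;\le\;D(m,n)\;\le\;L(m,n)\;\le\;(2e\lambda)^m.$$

*Proof.* **Upper bound.** Theorem 1 gives $L(m,n)\le(2em)^m$. The proper prefixes of a perfectly justified plan lead to distinct states, so Lemmata 1 and 2 also give
$$L(m,n)\le\binom{n+m}{m}\le\left(\frac{e(n+m)}{m}\right)^m\le\left(\frac{2en}{m}\right)^m.$$

**Lower bound.** Let $c$ be as in Theorem 1, and let $d:=\lfloor\lambda/(2c+2)\rfloor$. If $d<c$, then $\lambda$ is bounded by a constant, and $D(m,n)\ge1$ suffices for small $\alpha$.

Otherwise, write $m=d_1+\dots+d_r$ with $d\le d_i<2d$. Use Lemma 6 to combine the domains of Theorem 1 with $d_1,\dots,d_r$ actions. The number of variables is at most
$$\sum_i(cd_i^2+1)\le(c+1)\cdot2dm\le\lambda m\le n.$$
From $d_i!\ge(d_i/e)^{d_i}$ and $d_i^c\le e^{cd_i}$, we obtain
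$$D(m,n)\ge\prod_i(d_i-c)!\ge\prod_i\frac{d_i!}{d_i^{\,c}}\ge\left(\frac{d}{e^{c+1}}\right)^m.$$
The claim follows since $d\ge\lambda/(4c+4)$. □

In particular, superexponential length in $m$ is possible exactly when the number of variables is superlinear in $m$.

## Computational Complexity

The state count leads directly to algorithms. Below, $\mathrm{poly}$ denotes a polynomial in the size of the input.

**Theorem 3.** *For inputs with $m$ distinct actions and $n$ variables, justifiability and plan existence can both be decided in time $S(m,n)\cdot\mathrm{poly}$, and hence in time $m!\cdot\mathrm{poly}$.*

*Proof.* For plan existence, search the reachable states and apply Lemma 2.

For justifiability, reject if $\Delta(\tau)=\emptyset$, and otherwise work in $\min\Delta(\tau)$ (Lemma 1). Let $(\pi_0,\dots,\pi_{\ell-1})$ be the plan of $\tau$. Let $Z_i$ be the set of states reached by valid proper subsequences of $(\pi_0,\dots,\pi_{i-1})$. Then $Z_0=\emptyset$, and $Z_{i+1}$ consists of

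- the states in $Z_i$,
- their successors under $\pi_i$, where it is applicable, and
- the state of $\tau$ before $\pi_i$.

The plan is perfectly justified if and only if $\pi_{\ell-1}$ is applicable in no state of $Z_{\ell-1}$. By Lemma 2, each $Z_i$ has at most $S(m,n)$ elements. □

We now show that the factorial cannot be avoided. The *Exponential Time Hypothesis* (ETH) says that, for some $\varepsilon>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{\varepsilon N})$. The *Strong Exponential Time Hypothesis* (SETH) says that, for every $\varepsilon>0$, there is a $w$ such that $w$-SAT cannot be decided in time $O(2^{(1-\varepsilon)N})$ (Impagliazzo and Paturi 2001). We use the sparsification lemma of Impagliazzo, Paturi, and Zane (2001).

**Lemma 7.** *For all $w$ and $\eta>0$, a $w$-CNF formula with $N$ variables can be rewritten in time $2^{\eta N}N^{O(1)}$ as a disjunction of at most $2^{\eta N}$ $w$-CNF formulas over the same variables, each with $O(N)$ clauses. The implied constant depends only on $w$ and $\eta$.* □

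Bäckström and Jonsson (2017) use such hypotheses to obtain single-exponential lower bounds for planning. The coNP-hardness proof of Bachor and Behnke (2024) spends an action on every variable and literal, so it also yields only a single-exponential bound in $m$. Lokshtanov, Marx, and Saurabh (2018) exclude running times of the form $2^{o(k\log k)}$ for other problems by encoding assignments in permutations. We use that idea as well. Because Lemmata 4 and 5 add so few actions, we also obtain the optimal constant in the exponent.

**Theorem 4.** *The following hold for justifiability and for plan existence, even on inputs of size polynomial in the number $m$ of distinct actions.*

*(i) Under ETH, there is no algorithm with running time $2^{o(m\log m)}\cdot\mathrm{poly}$.*

*(ii) Under SETH, there is no algorithm with running time $(m!)^{1-\varepsilon}\cdot\mathrm{poly}$ for any $\varepsilon>0$.*

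*Proof.* Let $\varphi$ be a $w$-CNF formula with $N$ variables and $O(N)$ clauses. Let
$$B(k):=\sum_{v\in[k]}\lfloor\log_2(v+1)\rfloor=k\log_2k-O(k),$$
and let $k$ be least with $2B(k)\ge N$. Then $N=2k\log_2k-O(k)$.

For $v\in[k]$, let $d_s(v)$ be the number of $u<v$ that precede $v$ in $\sigma_s$. A permutation can be built by inserting $0,1,\dots,k-1$ in turn, so the numbers $d_s(v)\in\{0,\dots,v\}$ can be prescribed independently.

Concatenate the lowest $\lfloor\log_2(v+1)\rfloor$ bits of $d_s(v)$ for all $s$ and $v$. We regard the first $N$ bits as an assignment for $\varphi$. Every assignment arises in this way, and each of its bits can be computed in space $O(\log k)$ using (M3).

A self-delimiting encoding of $\varphi$ has $O(N\log N)=O(k\log^2k)$ bits. For large $N$, it fits row by row into the table $R$.

Consider the permutation machine that makes at most $k^2$ nondeterministically chosen adjacent exchanges and then accepts if the encoded assignment satisfies the formula in $R$. It runs in time $k^{O(1)}$ and can reach every pair of permutations. So it has an accepting computation exactly if $\varphi$ is satisfiable.

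Lemma 4 gives a domain with $2k+O(1)$ actions. If $\varphi$ is satisfiable, it has a plan for $\mathtt g$ of length at most $T=k^{O(1)}$. Otherwise it has no plan for $\mathtt g$. Lemma 5 then gives a trace with $2k+O(\log k)$ distinct actions that is justifiable if and only if $\varphi$ is unsatisfiable.

Both instances are constructed in time $k^{O(1)}$, and both satisfy
$$\log_2m!\le m\log_2m=2k\log_2k+O(k)=(1+o(1))N.$$

Now apply this reduction to each formula produced by Lemma 7. An algorithm as in (i) would decide 3-SAT in time $2^{\eta N+o(N)}$ for every $\eta>0$, contradicting ETH. For (ii), we may assume $\varepsilon<1$ and take $\eta=\varepsilon/2$. The algorithm would then decide $w$-SAT in time $2^{(1-\varepsilon/2+o(1))N}$ for every $w$, contradicting SETH. □

## Conclusion

We asked how long a trace over $m$ actions can be while some domain still makes it non-redundant. The answer is $m!$ up to a polynomial factor, and it is the same for optimal plans. With $n\ge m$ variables, it is $\Theta(\min\{m,n/m\})^m$. The reason is that the order of last executions holds all the information a STRIPS state can carry, and a constant number of auxiliary actions turn that order into reliable memory. As a consequence, enumerating reachable states is essentially optimal in terms of $m$ under SETH, both for domain learning and for planning.

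Some questions remain. We have not optimized the constant $c$, and we do not know the degree of the polynomial gap between $L(m)$ and $m!$. Our time lower bound uses quadratically many variables, so it leaves open whether the running time $\binom{n+m}{m}\cdot\mathrm{poly}$ is optimal for intermediate $n$. It would also be interesting to know the maximum length for parametrized actions, where the ground instances of a schema must share their structure.
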